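# Beyond Parallel Composition: A Cube-Root Law for Efficient Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the best use of parallel composition, the Gaussian mechanism answers a set of counting queries with error of order $\gamma^{1/2}$, where $\gamma$ is their maximum overlap. The error $F$ of the optimal matrix mechanism can be exponentially smaller, but that mechanism takes time polynomial in the size of the data domain. We determine how much of this gap can be closed in polynomial time when the domain is exponentially large. Up to logarithmic factors, the best average error is
$$\min\{\gamma^{1/2},\ \gamma^{1/3}F^{2/3}\}.$$
The upper bound comes from an online mechanism that answers adaptively chosen queries, evaluates them only on the rows of the data set, and knows neither $\gamma$ nor $F$. The lower bound assumes one-way functions and holds even when all queries are given in advance. In particular, whenever $F$ is polylogarithmic, $n^{3-o(1)}$ queries can be answered efficiently on $n$ rows, compared with $n^2$ by composition, and the exponent 3 is optimal.

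## 1 Introduction

Composition theorems tell a data custodian how much noise to add. With Gaussian noise, sequential composition gives error about $t^{1/2}$ for $t$ counting queries. Smith et al. [1] showed that the optimal use of parallel composition replaces $t$ by the *maximum overlap* $\gamma$, the largest number of queries that cover one row of the domain. Since $\gamma$ is NP-hard to compute [1, 2], they bounded it with graph algorithms that scale to very large domains.

Even the exact value of $\gamma$ can lead to far more noise than privacy requires. The matrix mechanism [3] correlates the noise across queries. Its error is governed by a factorization norm $F\le\gamma^{1/2}$, and is essentially optimal on large data sets [4, 5]. For $t$ nested queries, $\gamma=t$ while $F=O(\log t)$. However, the general mechanisms that reach this accuracy work with one column for every row of the domain.

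We consider a custodian who receives queries online, as programs, and cannot enumerate the domain. To our knowledge, the best general guarantee for such a custodian has been $\gamma^{1/2}$. Ullman [6] showed that it cannot be improved for the worst workloads. That leaves open what can be done for workloads on which a much smaller error is possible. Our contributions are as follows.

- We give a polynomial-time mechanism with average error $\tilde O(\min\{\gamma^{1/2},\gamma^{1/3}F^{2/3}\})$ for every workload (Theorem 1). Both privacy and accuracy hold against adaptive analysts.
- We show that this is optimal, up to logarithmic factors, throughout the range of $\gamma$ and $F$ (Theorem 2). Parallel composition can lose a factor $\gamma^{1/2}$ against the matrix mechanism. The best efficient mechanism loses a factor $\tilde\Theta(\gamma^{1/3})$.
- For maximum error we obtain $\tilde O(t^{1/3}F^{2/3})$. Thus about $n^3/F^2$ queries can all be answered to within $0.01n$. An example with polylogarithmic $F$ is a workload of range queries on a constant number of scores, where the scores are computed inside the queries and are hidden from the custodian.

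The mechanism lets each individual add noise along their own vector of query values. An individual is then hidden by the others if their vector is close to a small combination of the others' vectors. If independent noise of size $\sigma$ is also added, only about $tF^2/\sigma^2$ individuals cannot be hidden. Each affects at most $\gamma$ of the $t$ queries. Balancing $\sigma$ against $\gamma F^2/\sigma^2$ gives the cube root.

The main difficulty is doing this online. A later query can reveal the noise that protected an earlier answer, and withdrawing one individual can expose the others.

## 2 Preliminaries and Main Results

### 2.1 Queries and Workloads

A *query* on a finite domain $\mathbb D$ is a function $q:\mathbb D\to[-1,1]$. A *counting query* takes values in $\{0,1\}$. A data set $D=(d_1,\dots,d_n)$ has $n$ slots, each holding a row or a blank, and $n$ is public. Queries vanish on blanks, and $q(D):=\sum_jq(d_j)$. Two data sets are *neighboring* if one is obtained from the other by blanking a slot.

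A *factorization* of a matrix $X$ is a representation $X_{sx}=\langle\mathbf a_s,\mathbf b_x\rangle$ with all $\|\mathbf b_x\|_2\le1$. Its *cost* is $\sum_s\|\mathbf a_s\|_2^2$.

**Definition 1.** For a workload $Q=(q_1,\dots,q_t)$, let $\gamma(Q):=\max_{x\in\mathbb D}\sum_s|q_s(x)|$. Let $F(Q):=\sqrt{\Phi/t}$, where $\Phi$ is the least cost of a factorization of the matrix $(q_s(x))_{s,x}$.

For counting queries, $\gamma(Q)$ is the maximum overlap of [1]. The norm $F$ is written $\gamma_F$ in [5], and is at most the $\gamma_2$ norm. The matrix mechanism has root-mean-square error $O(F\sqrt{\log(1/\delta)}/\epsilon)$. For small $\epsilon,\delta$ and large data sets, every private mechanism has root-mean-square error $\Omega(F/\epsilon)$ [5].

Given answers $a_1,\dots,a_t$, the *average error* is $\frac1t\sum_s|a_s-q_s(D)|$ and the *maximum error* is $\max_s|a_s-q_s(D)|$.

### 2.2 Differential Privacy: Background

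Distributions $\mathsf P,\mathsf P'$ are *$(\epsilon,\delta)$-close* if $\mathsf P[f]\le e^\epsilon\mathsf P'[f]+\delta$ and $\mathsf P'[f]\le e^\epsilon\mathsf P[f]+\delta$ for every measurable $f$ with values in $[0,1]$. Here $\mathsf P[f]$ denotes expectation. An online mechanism is *$(\epsilon,\delta)$-differentially private* if its transcripts with any analyst, on any two neighboring data sets, are $(\epsilon,\delta)$-close.

We use the AboveThreshold test [7, Theorem 3.23]. It adds Laplace noise of scale $2/\epsilon$ to a threshold, and of scale $4/\epsilon$ to each of a sequence of adaptively chosen statistics of sensitivity one. It halts at the first noisy statistic that reaches the noisy threshold. The test is $(\epsilon,0)$-differentially private.

### 2.3 Main Results

Below, $\tilde O$ hides a fixed power of $\log(nt/(\epsilon\delta\beta))$. Operation counts assume exact arithmetic and sampling.

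**Theorem 1 (Upper bound).** Let $\epsilon,\delta,\beta\in(0,1)$. For each of the two error measures there is an $(\epsilon,\delta)$-differentially private online mechanism for $t$ queries with the following properties. It uses the queries only through the values $q_s(d_j)$, and performs $\mathrm{poly}(n,t,1/\epsilon,\log(1/\delta\beta))$ further operations. For every data set and every adaptive analyst, with probability at least $1-\beta$, the respective bound holds:
$$\text{average error}=\tilde O\Big(\frac1\epsilon+\min\Big\{\frac{\gamma^{1/2}}{\epsilon},\ \frac{\gamma^{1/3}F^{2/3}}{\epsilon^{4/3}}\Big\}\Big),$$
$$\text{maximum error}=\tilde O\Big(\frac1\epsilon+\min\Big\{\frac{\gamma^{1/2}}{\epsilon},\ \frac{t^{1/3}F^{2/3}}{\epsilon^{4/3}}\Big\}\Big).$$
Here $\gamma$ and $F$ are those of the workload actually asked. They are not given to the mechanism.

**Theorem 2 (Lower bound).** Assume that there are one-way functions secure against polynomial-size circuits. Let $\mathcal M$ be a polynomial-time mechanism whose input is a data set and $t$ counting queries given as circuits. For all sufficiently large $t$, all integers $\gamma$ with $200^2\le\gamma\le t$, and all $F\ge\log_2\gamma$, the following holds.

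If $\mathcal M$ is $(1,\gamma^{-1/2})$-differentially private for every such workload, then there are a workload with $\gamma(Q)\le\gamma$ and $F(Q)\le F$, and a data set of at most $t$ rows, on which its expected average error is
$$\Omega\Big(\min\Big\{\gamma^{1/2},\ \gamma^{1/3}\big(F/\log\gamma\big)^{2/3}\Big\}\Big).$$
For mechanisms that see only the table $(q_s(d_j))_{s,j}$, this holds with no cryptographic assumption and no bound on running time.

### 2.4 Conventions and Tools

By padding with zero queries, assume that $t$ is a power of two. Let $c_0$ be a sufficiently large constant, and let $L_0$ be sufficiently large in terms of $c_0$. Put
$$L:=\max\Big\{L_0,\Big\lceil\log_2\frac{nt}{\epsilon\delta\beta}\Big\rceil\Big\},\qquad \tau:=\epsilon^2L^{-c_0},\qquad K:=3L,\qquad p:=L^4 .$$
Let $R$ be the least power of two with $R\ge nL^3/\tau$. Put $T:=tR\le2^{3L}$ and $H:=1+\log_2T$.

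A *block* is a dyadic subinterval of $[T]$. There are fewer than $2T$ blocks, each point lies in $H$ of them, and each interval is a disjoint union of at most $2H$ of them.

We write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$ that does not depend on $c_0$. An event has *overwhelming probability* if it fails with probability at most $2^{-L^4+O(L)}$. This property survives a union bound over $2^{O(L)}$ events.

We repeatedly use a standard fact. Suppose a Gaussian vector is observed through linear functionals, each chosen from the earlier observations and independent randomness. Then its conditional law is given by the same formulas as if the functionals had been fixed in advance. The next two lemmas are proved in Appendix A.

**Lemma 1.** Let $b_r$ be predictable, let $\zeta_r$ be standard normal given the past, and put $V_s:=\sum_{r\le s}b_r^2$. With overwhelming probability,
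$$\Big|\sum_{r\le s}b_r\zeta_r\Big|\lesssim\sqrt{V_s}+2^{-10L}\qquad\text{for all $s$ with }V_s\le2^{10L}.$$

**Lemma 2.** Let $\mathsf P,\mathsf P'$ be laws of a finite sequence of observations, with mutually absolutely continuous conditional laws. Let $Z_r$ be the log-ratio of the conditional densities of observation $r$. Suppose that $\sum_rZ_r^2\le\Delta^2$ with probability at least $1-\beta_0$ under each law, where $0<\Delta\le1/4$. Then for every $\epsilon'\in(0,1]$, the laws are $(\epsilon',\,e^{1-\epsilon'/(4\Delta)}+3\beta_0/\Delta)$-close.

## 3 The Mechanism

### 3.1 A Single Stage

A *stage* has parameters $w\in(0,1]$ and $\lambda\ge R$, and runs for at most $T$ steps. At step $s$ it receives $x(s)\in[-1,1]^n$.

Individual $j$ has a counter $k_j(s)\in\{0,\dots,K\}$, initially zero, and a weight $u_j(s):=w2^{-k_j(s)}$. For every $j$ and every block $B$ there is an independent standard Brownian motion $W_{j,B}$, of which only $K+1$ values are needed. The variables $z_{B,s}$ are independent standard normals.

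**Output.** At step $s$ the stage outputs
$$a(s):=\sum_{j:\,k_j(s)=0}x_j(s)+\sum_{B\ni s}Y_B(s),\qquad Y_B(s):=\sum_jx_j(s)\,W_{j,B}(u_j(s))+\sqrt\lambda\,z_{B,s}.$$

**Exposure.** For $s\in B$, let $x_{j,B}:=(x_j(r))_{r\in B,\,r\le s}$, where $s$ will be clear from context. Define
$$\Sigma_B(s):=\lambda I+\sum_ju_j(s)\,x_{j,B}x_{j,B}^{\top},\qquad \ell_{ij,B}(s):=x_{i,B}^\top\Sigma_B(s)^{-1}x_{j,B}.$$
The *leverage* of $j$ on $B$ is $\ell_{j,B}:=\ell_{jj,B}$. It is zero before $B$ begins, and keeps its last value after $B$ ends. The *exposure* of $j$ and its normalized version are
$$S_j(s):=\Big(\sum_B\ell_{j,B}(s)^2\Big)^{1/2},\qquad y_j(s):=2^{-k_j(s)}S_j(s)/\tau .$$

**Update.** After the output, each $j$ with $k_j(s)<K$ tosses a coin with heads probability $h(y_j(s))$, where $h(y):=y^p/(1+y^p)$. On heads the counter increases by one. Otherwise it is unchanged.

The coins are *regular* if none shows heads when $y\le1/2$ or tails when $y\ge2$. Each toss violates this with probability at most $2^{-p}$, so the coins are regular with overwhelming probability.

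**Two basic facts.** The ridge regression identity gives
$$\ell_{i,B}(s)=\min_{\alpha\in\mathbb R^n}\ \sum_j\frac{\alpha_j^2}{u_j(s)}+\frac1\lambda\Big\|x_{i,B}-\sum_j\alpha_jx_{j,B}\Big\|_2^2. \tag{1}$$
Hence leverages do not decrease with $s$, and $\ell_{i,B}\le\|x_{i,B}\|_2^2/\lambda$.

Next, let $\Gamma_B(s)$ be the covariance of $(Y_B(r))_{r\in B,\,r\le s}$, computed as if the inputs and counters were fixed. The kernel $\min\{u_j(r),u_j(r')\}-u_j(s)$ is positive semidefinite on $r,r'\le s$, so
$$\Gamma_B(s)\succeq\Sigma_B(s). \tag{2}$$

Weights fall by at most a half in each step. An exposed individual can therefore withdraw as quickly as the noise protecting them disappears.

**Lemma 3.** If the coins of individual $i$ are regular, then $y_i(s)\le6$ for all $s$, whatever the inputs and the other coins.

*Proof.* Use the minimizer of (1) at step $s$ as a candidate at step $s+1$. The first term at most doubles. Cauchy–Schwarz gives $\|\alpha\|_1^2\le n\ell_{i,B}(s)$, so the new coordinate adds at most $(2+2n\ell_{i,B}(s))/\lambda$. Only $H$ blocks change, and therefore
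$$S_i(s+1)\le2(1+n/\lambda)S_i(s)+2\sqrt H/\lambda\le2(1+L^{-3})S_i(s)+\tau L^{-2}.$$
Thus $y_i\le5$ at the first step and after any tails. After heads, $y_i(s+1)\le(1+L^{-3})y_i(s)+L^{-2}$. There are at most $K=3L$ heads, so $y_i$ stays below 6. Finally, if $k_i=K$, then $y_i\le2^{-K}HT/(\lambda\tau)\le1$. ∎

### 3.2 The Cascade

A *cascade* of scale $\sigma\ge1$ consists of stages $m=0,\dots,M$, where $M:=\lceil\log_2n\rceil$. Stage $m$ has parameters $\lambda:=\sigma^2R$ and $w_m:=2^{m-M}$.

Each query $q$ is presented for $R$ consecutive steps. The inputs to the stages are
$$x^{(0)}_j(s):=q(d_j),\qquad x_j^{(m+1)}(s):=x_j^{(m)}(s)\,\mathbf 1[k_j^{(m)}(s)>0].$$
The answer to $q$ is the average of $\sum_ma^{(m)}(s)$ over these $R$ steps.

Everyone starts in stage 0. We say that $j$ *enters* stage $m+1$ when their counter in stage $m$ becomes positive. Those who enter the fictitious stage $M+1$ are no longer counted.

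## 4 Privacy of a Stage

Fix an individual $i$. The *view* of a stage consists of its outputs and the coins of all $j\ne i$. We need to protect this whole view, since those coins determine the inputs to the next stage.

### 4.1 Influence on the Other Individuals

Let $y_j^0$ denote the value of $y_j$ when $x_i$ is replaced by zero and all counters are left unchanged. The following lemma is deterministic. Its key part is (c), in which each $j$ may choose a different step.

**Lemma 4.** Consider the steps up to some $s^*$, and suppose $y_i\le6$ at all of them. Let $\mu_B$ be the maximum of $u_i(s)\ell_{i,B}(s)$ over these steps in $B$, or zero if there are none. Then:

(a) $\mu_B\le6w\tau$, and $\sum_B\mu_B^2\lesssim(w\tau)^2$;

(b) $y_j\le y_j^0\le(1+12\tau)y_j$ for $j\ne i$;

(c) $\displaystyle\sum_{j\ne i}\ \max_{s:\,y_j(s)\ge1/4}\big(y_j^0(s)/y_j(s)-1\big)^2\lesssim\tau$, where an empty maximum is zero.

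*Proof.* We have $u_iS_i=w\tau y_i\le6w\tau$, which bounds $\mu_B$. Group the blocks by the value of $k_i$ at the step attaining $\mu_B$. Leverages do not decrease, so each group contributes at most $(u_iS_i)^2$ to the sum, evaluated at the last step with that value of $k_i$. There are at most $K+1$ groups. This proves (a).

By the Sherman–Morrison formula, deleting $x_i$ raises $\ell_{j,B}$ by
$$\rho_{j,B}=\frac{u_i\,\ell_{ij,B}^2}{1-u_i\ell_{i,B}}\ \le\ 2u_i\,\ell_{ij,B}^2\ \le\ 2\mu_B\,\ell_{j,B}. \tag{3}$$
For a finished block, everything here is evaluated at its last step. This proves (b).

If $y_j(s)\ge1/4$, then $1/S_j(s)\le4u_j(s)/(w\tau)$. Use the triangle inequality, then each bound in (3) once, and recall that weights do not increase. This gives
$$\Big(\frac{y_j^0(s)}{y_j(s)}-1\Big)^2\le\sum_B\frac{\rho_{j,B}^2}{S_j(s)^2}\le\frac{16}{w\tau}\sum_B\mu_B\max_{r\in B}\,u_i(r)u_j(r)\ell_{ij,B}(r)^2 .$$
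By (a), part (c) follows once we show, for each block $B$, that
$$\sum_{j\ne i}\max_{r\in B}\,u_i(r)u_j(r)\ell_{ij,B}(r)^2\lesssim\mu_B. \tag{4}$$

It suffices to prove (4) with $r$ restricted to an interval $J\subseteq B$ on which $u_i$ is constant, since $K+1$ such intervals cover the relevant steps. Let $e:=\max J$. Let $U(r)$ be the diagonal matrix of weights, and let $X(r)$ have columns $x_{j,B}$. By the Woodbury identity,
$$\Pi(r):=\big(U^{-1}+X^\top X/\lambda\big)^{-1}=U-UX^\top\Sigma_B^{-1}XU .$$
So $\Pi_{ij}=-u_iu_j\ell_{ij,B}$ for $j\ne i$, and $\Pi_{ii}=u_i-u_i^2\ell_{i,B}$. Moreover, $0\preceq\Pi(r)\preceq U(r)$, and $\Pi(r)$ is non-increasing in the semidefinite order.

For a block $I\subseteq J\setminus\{e\}$, put $A^I:=\Pi(\min I)-\Pi(1+\max I)$. From $0\preceq A^I\preceq U(\min I)$ we get $A^IU(\min I)^{-1}A^I\preceq A^I$. Hence
$$\sum_j\frac{(A^I_{ij})^2}{u_j(\min I)}\le A^I_{ii}.$$
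Blocks of one length are disjoint, so telescoping gives $\sum_IA^I_{ii}\le Hu_i^2\ell_{i,B}(e)$. Since $\sum_ju_jx_{j,B}x_{j,B}^\top\preceq\Sigma_B$, we also have
$$\sum_{j\ne i}\frac{\Pi_{ij}(e)^2}{u_j(e)}\le u_i^2\ell_{i,B}(e).$$

For $r\in J$, write $\Pi(r)=\Pi(e)+\sum_IA^I$, where the sum is over at most $2H$ blocks partitioning $\{r,\dots,e-1\}$. None of these begins before $r$, so $u_j(r)\ge u_j(\min I)\ge u_j(e)$. By Cauchy–Schwarz,
$$\frac{\Pi_{ij}(r)^2}{u_j(r)}\le(2H+1)\Big(\frac{\Pi_{ij}(e)^2}{u_j(e)}+\sum_{I\subseteq J\setminus\{e\}}\frac{(A^I_{ij})^2}{u_j(\min I)}\Big).$$
The right side does not depend on $r$. Summing over $j\ne i$ and dividing by $u_i$ gives the bound $(2H+1)(H+1)u_i\ell_{i,B}(e)\lesssim\mu_B$. ∎

### 4.2 The Privacy Guarantee

**Proposition 1.** Let an analyst choose each $x(s)$ from the view so far. Let $\mathsf P_1$ be the law of the view. Let $\mathsf P_0$ be its law when the stage replaces every $x_i(s)$ by zero. Then $\mathsf P_1$ and $\mathsf P_0$ are $(\epsilon/L^3,\,2^{-L^2})$-close.

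*Proof.* We may assume that the analyst is deterministic. Write $\epsilon':=\epsilon/L^3$.

**Step 1: fixing the counter of $i$.** A *schedule* $\kappa$ is a possible sequence $(k_i(s))_{s\le T}$. There are at most $(T+1)^K\le2^{10L^2}$ schedules. Let $\mathsf P_\kappa$ be the law of the view when $i$ is present and their counter is forced to follow $\kappa$.

A view $v$ and a schedule $\kappa$ determine all $y_i(s)$, computed from the inputs chosen by the analyst. They therefore determine the product $\pi(\kappa\mid v)$ of the probabilities of the coin outcomes that $\kappa$ prescribes. The chain rule gives
$$\sum_\kappa\pi(\kappa\mid v)=1,\qquad \mathsf P_1(dv)=\sum_\kappa\pi(\kappa\mid v)\,\mathsf P_\kappa(dv).$$

Let $G_\kappa$ be the set of views for which all $y_i(s)\le6$. By Lemma 3, the event $v\notin G_\kappa$ has probability at most $T2^{-p}$ in the real process. The same holds if we draw $v$ from $\mathsf P_0$ and then $\kappa$ from $\pi(\cdot\mid v)$.

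We claim that, for each $\kappa$, the laws $\mathsf P_\kappa$ and $\mathsf P_0$ satisfy the inequalities of $(\epsilon',2^{-L^3})$-closeness for all test functions supported on $G_\kappa$. Apply the claim to $f(v)\pi(\kappa\mid v)\mathbf 1_{G_\kappa}(v)$ and sum over $\kappa$. This proves the proposition, with additive term $T2^{-p}+2^{10L^2-L^3}\le2^{-L^2}$.

To prove the claim, fix $\kappa$. Abort both experiments just before the output of the first step with $y_i(s)>6$. This step is predictable, and aborting changes nothing on $G_\kappa$. Lemma 4 now applies to all executed steps.

**Step 2: refining the view.** Under $\mathsf P_\kappa$, individual $i$ adds $x_i(s)\psi(s)$ to $a(s)$, where
$$\psi(s):=\mathbf 1[k_i(s)=0]+\sum_{B\ni s}W_{i,B}(u_i(s)).$$
Put $\nu_B:=u_i(\max B)$, and consider the remainder $\psi-\sum_BW_{i,B}(\nu_B)\mathbf 1_B$. It involves only increments of each $W_{i,B}$ beyond $\nu_B$, so it is independent of all the $W_{i,B}(\nu_B)$.

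These increments vanish unless $k_i$ changes inside $B$, which happens for at most $KH$ blocks. Cut $[T]$ at the changes of $k_i$ and at the ends of those blocks, and split the pieces into blocks. This partitions $[T]$ into $\lesssim1$ blocks, on each of which both $k_i$ and the remainder are constant.

Let $c_B$ be the value of the remainder on a block $B$ of this partition, and put $c_B:=0$ for all other blocks. On a block of the partition, $c_B$ is $\mathbf 1[k_i=0]$ plus a centered Gaussian of variance at most $H\nu_B$. So, with overwhelming probability,
$$c_B^2\lesssim\nu_B/w\quad\text{for all }B. \tag{5}$$
Condition on any $(c_B)$ satisfying (5). Then $\psi=\sum_B\theta_B\mathbf 1_B$, with independent $\theta_B\sim\mathcal N(c_B,\nu_B)$.

In place of $a(s)$, reveal for each $B\ni s$ the value
$$\tilde Y_B(s):=\theta_Bx_i(s)+\sum_{j\ne i}x_j(s)W_{j,B}(u_j(s))+\sqrt\lambda\,z_{B,s}.$$
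Under $\mathsf P_0$, do the same with $\theta_B:=0$. The original view is the same function of the refined view in both experiments. We will show that $\sum Z^2\lesssim\tau$ with overwhelming probability in each, where $Z$ ranges over the log-ratios of Lemma 2.

**Step 3: the Gaussian observations.** Different blocks use independent Gaussian variables, so their conditional laws can be computed separately. Fix $B$. Let $\Gamma^0$ be $\Gamma_B$ with $i$ deleted, and let $\Lambda\Lambda^\top$ be its Cholesky factorization. Put $o:=\Lambda^{-1}\tilde Y_B$ and $b:=\Lambda^{-1}x_{i,B}$.

Then $b_s$ is predictable, and $o_s=\theta_Bb_s+\zeta_s$, where $\zeta_s$ is standard normal given the past and $\theta_B$. Let $V_B:=\sum_sb_s^2$, summed over the executed steps of $B$. By (2) with $i$ deleted, at the last of these steps,
$$V_B=x_{i,B}^\top(\Gamma^0)^{-1}x_{i,B}\le\frac{\ell_{i,B}}{1-u_i\ell_{i,B}}\le2\ell_{i,B}.$$
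Hence $\nu_BV_B\le2\mu_B$. Put $\eta_B:=c_B^2V_B+\nu_B^2V_B^2$. Only $\lesssim1$ of the $c_B$ are nonzero, so (5) and Lemma 4(a) give
$$\sum_B\eta_B\lesssim\tau. \tag{6}$$

Given the past, $o_s$ has law $\mathcal N(0,1)$ under $\mathsf P_0$. Under $\mathsf P_\kappa$ it has law $\mathcal N(m_sb_s,\,1+\nu'_sb_s^2)$, where $0\le\nu'_s\le\nu_B$ and
$$m_s=\frac{c_B+\nu_B\sum_{r<s}b_ro_r}{1+\nu_B\sum_{r<s}b_r^2}.$$
The log-ratio of these two densities satisfies
$$|Z_{B,s}|\le\nu_Bb_s^2(1+o_s^2)+|m_sb_so_s|+m_s^2b_s^2. \tag{7}$$

In either experiment, with overwhelming probability, $\theta_B^2V_B\lesssim(c_B^2+\nu_B)V_B\lesssim1$ and all $|\zeta_s|\lesssim1$. Then $|o_s|\lesssim1$. Since $V_B\le t$, Lemma 1 also gives
$$\Big|\sum_{r<s}b_ro_r\Big|\lesssim\sqrt{V_B}+2^{-10L}.$$
It follows that $m_s^2V_B\lesssim\eta_B+2^{-20L}\lesssim1$. Squaring (7) and summing over $s$ gives $\sum_sZ_{B,s}^2\lesssim\eta_B+2^{-20L}$. By (6), and since $\tau\ge2^{-3L}$, the sum over all blocks is $\lesssim\tau$.

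**Step 4: the coins.** A coin of $j\ne i$ has heads probability $h(y_j)$ under $\mathsf P_\kappa$ and $h(y_j^0)$ under $\mathsf P_0$. If $y_j=0$, the two laws coincide. Otherwise their log-odds differ by
$$\Delta_j(s):=p\log(y_j^0/y_j)\le12p\tau\le1,$$
by Lemma 4(b). On heads, $|Z|\le\Delta_j(s)$. On tails, $|Z|\le h(y_j^0)\Delta_j(s)$.

For a coin of bias $h$, the variable $e^{h/2}2^{-\mathbf 1[\text{heads}]}$ has mean at most one. The product of these variables over the coins of $j$ is therefore a supermartingale. There are at most $K$ heads, so with overwhelming probability the biases of these coins sum to $\lesssim1$. Since $h(y_j^0)\le e\,h(y_j)$, the values $h(y_j^0)$ sum to $\lesssim1$ in both experiments.

With overwhelming probability, every toss with $y_j<1/4$ shows tails and has $|Z|\le2^{-p}$. So the coins of $j$ contribute
$$\lesssim\max_{s:\,y_j(s)\ge1/4}\Delta_j(s)^2+T2^{-2p}$$
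to $\sum Z^2$. By Lemma 4(c), the total over all $j\ne i$ is $\lesssim\tau$.

**Step 5: conclusion.** Apply Lemma 2 with $\Delta^2=L^C\tau$, for a suitable absolute constant $C$, and $\beta_0=2^{-L^4+O(L)}$. If $c_0$ is large enough, then $\epsilon'/(4\Delta)\ge L^4$. The refined views are therefore $(\epsilon',2^{-L^4+O(L)})$-close. Averaging over $(c_B)$ adds only the probability that (5) fails. This proves the claim. ∎

## 5 Utility

### 5.1 Few Individuals Leave a Stage

**Lemma 5.** Suppose the inputs of a stage up to step $s^*$ have a factorization $x_j(s)=\langle\mathbf a_s,\mathbf b_j\rangle$ of cost $\Phi$. Let $s_j$ be the last step up to $s^*$ at which $k_j=0$. Then
$$\sum_jS_j(s_j)^2\lesssim\frac{\Phi}{w\lambda}.$$

*Proof.* Set the inputs and the vectors $\mathbf a_s$ to zero after step $s^*$. Fix a block $B$, put $\Phi_B:=\sum_{s\in B}\|\mathbf a_s\|_2^2$, and let $\bar x_j:=(x_j(s))_{s\in B}$.

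Suppose $m$ individuals have $w\ell_{j,B}(s_j)\ge\vartheta>0$. Label them $1,\dots,m$ so that $s_1\ge\dots\ge s_m$. Up to step $s_l$, individuals $1,\dots,l$ all have weight $w$. In (1), restricting $\alpha$ to these individuals and including all coordinates of $B$ can only raise the minimum. With $N_l:=\lambda I+w\sum_{j\le l}\bar x_j\bar x_j^\top$, we obtain
$$\vartheta\le w\,\bar x_l^\top N_l^{-1}\bar x_l=1-\frac{\det N_{l-1}}{\det N_l}\le\log\frac{\det N_l}{\det N_{l-1}}.$$

The matrix $\bar X$ with columns $\bar x_1,\dots,\bar x_m$ is a product of two matrices with Frobenius norms at most $\sqrt{\Phi_B}$ and $\sqrt m$. Its singular values therefore sum to at most $\sqrt{m\Phi_B}$. Summing over $l$ and using $\log(1+z^2)\le z$ for $z\ge0$ gives
$$m\vartheta\le\log\det\Big(I+\frac w\lambda\bar X\bar X^\top\Big)\le\sqrt{wm\Phi_B/\lambda}.$$

So the $m$-th largest of the numbers $(w\ell_{j,B}(s_j))^2$ is at most $w\Phi_B/(\lambda m)$. Sum over $m\le n$, and then over $B$, using $\sum_B\Phi_B=H\Phi$. ∎

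### 5.2 The Noise under Adaptive Queries

The Brownian noise is reused, so an analyst could try to align later queries with it. Bounded exposure prevents this.

**Lemma 6.** Suppose each input may depend on all earlier coins and values $Y_B(r)$. With overwhelming probability, for all $B$ and $s\in B$,
$$\Big|\sum_jx_j(s)W_{j,B}(u_j(s))\Big|\lesssim1+w\|x(s)\|_1 .$$

*Proof.* Fix $j$, $B$ and $k$. The conditional mean of $W_{j,B}(w2^{-k})$, given the observations before step $s$, is a martingale in $s$ with conditionally Gaussian increments. The sum of their variances is the drop in conditional variance so far.

Suppose $k=k_j(s)$. The covariance of $W_{j,B}(w2^{-k})$ with each earlier $Y_B(r)$ is then $u_j(s)x_j(r)$. By (2) and Lemma 3, when the coins are regular, the drop in variance is at most
$$u_j(s)^2\ell_{j,B}(s-1)\le6\tau w^2.$$
Apply Lemma 1 to every triple $(j,B,k)$. The conditional mean of $W_{j,B}(u_j(s))$ is then $\lesssim w+2^{-10L}$ in absolute value.

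Given the past, the sum in the statement is thus Gaussian, with mean $\lesssim1+w\|x(s)\|_1$ in absolute value and variance at most $w\|x(s)\|_1$. A Gaussian tail bound finishes the proof. ∎

### 5.3 Error of the Cascade

**Proposition 2.** With overwhelming probability, the following holds throughout a cascade of scale $\sigma$. Suppose the queries so far are part of a workload of $t$ queries with parameters $\gamma$ and $F$. Then their errors satisfy
$$\max|\mathrm{error}|\lesssim\sigma+\frac{tF^2}{\sigma^2\tau^2},\qquad \frac1t\sum|\mathrm{error}|\lesssim\sigma+\frac{\gamma F^2}{\sigma^2\tau^2}.$$
If $\sigma^2\ge2H\gamma/\tau$, both quantities are $\lesssim\sigma$.

*Proof.* At each step devoted to a query $q$, telescoping gives
$$\sum_ma^{(m)}(s)-q(D)=-\sum_jx_j^{(M+1)}(s)+\sum_m\sum_{B\ni s}Y_B^{(m)}(s).$$
Averaged over the $R$ steps, the terms $\sqrt\lambda z_{B,s}$ sum to a Gaussian of variance $(M+1)H\sigma^2$.

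Let $\omega_j$ be the sum of $w_m$ over the stages $m\le M+1$ that $j$ has entered so far, including stage 0, where $w_{M+1}:=2$. By Lemma 6, the error on each query $q$ so far is
$$\lesssim\sigma+\sum_j\omega_j|q(d_j)|. \tag{8}$$

The input to stage 0 has a factorization of cost at most $RtF^2$. The input to a later stage is obtained by multiplying each $x_j$ by the indicator of a final segment of time. At step $s$, this indicator is the inner product of two 0/1 vectors indexed by blocks. One marks the $H$ blocks containing $s$, and the other marks at most $2H$ blocks partitioning the segment. Taking tensor products, every stage has an input factorization of cost at most $2H^2RtF^2$.

With regular coins, an individual who enters stage $m+1$ has $S_j(s_j)>\tau/2$ in stage $m$. By Lemma 5, the number of such individuals is $\lesssim tF^2/(w_m\sigma^2\tau^2)$. Since $nw_0\le1$ and $w_{m+1}=2w_m$,
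$$\sum_j\omega_j\lesssim1+\frac{tF^2}{\sigma^2\tau^2}.$$
Now use $|q(d_j)|\le1$ in (8) for the first bound, and $\sum_q|q(d_j)|\le\gamma\le t$ for the second.

Finally, suppose $\sigma^2\ge2H\gamma/\tau$. In stage 0 we then have $S_j\le\sum_B\|x_{j,B}\|_2^2/\lambda\le H\gamma/\sigma^2\le\tau/2$. Nobody leaves that stage, so $\sum_j\omega_j\le1$. ∎

### 5.4 Proof of Theorem 1

**Choosing the scale.** Fix the error measure. Put $\bar\gamma:=\gamma$ for average error and $\bar\gamma:=t$ for maximum error, and let
$$\sigma^*:=1+\min\big\{(2H\gamma/\tau)^{1/2},\ (\bar\gamma F^2/\tau^2)^{1/3}\big\}.$$
By Proposition 2, a cascade of scale $\sigma\ge\sigma^*$ has error at most $L^C\sigma$, for an absolute constant $C$.

The mechanism proceeds in *runs*, with $\sigma=1,2,4,\dots$. Each run has a fresh cascade and a fresh AboveThreshold test with parameter $\epsilon/(2L+2)$. With overwhelming probability, the total noise in every comparison made by a test is less than some fixed $\alpha_0\lesssim1/\epsilon$. The threshold is $L^C\sigma+\alpha_0$.

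For each query, the cascade proposes an answer. The test is applied to the error of all proposals of the current run, that is, to their maximum error or to their total error divided by $t$. Given the proposals, this statistic has sensitivity one.

If the test does not halt, the proposal is released. Otherwise the next run starts with the same query. Once $\sigma>n$, the mechanism answers zero. There are thus at most $L+1$ runs.

**Accuracy.** With overwhelming probability, no run with $\sigma\ge\sigma^*$ halts, so $\sigma\le2\sigma^*$ throughout. The answers released in a run have error at most $L^C\sigma+2\alpha_0$. The final zero answers, if any, have error at most $n<\sigma$. The overall error is therefore $\lesssim\sigma^*+1/\epsilon$. Substituting $\tau=\epsilon^2L^{-c_0}$ gives the stated bounds.

**Privacy.** We blank slot $i$ in one component at a time. First do so in each test. The rest of the system can be simulated by an analyst for that test, so the total cost is $\epsilon/2$.

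Next, within each run, replace the input of $i$ by zero in stages $M,M-1,\dots,0$, in that order. When stage $m$ is changed, the later stages already ignore $i$. They depend on stage $m$ only through its view. The rest of the system is therefore an analyst as in Proposition 1.

There are at most $(L+1)^2$ such changes. The total privacy parameters are at most $\epsilon/2+(L+1)^2\epsilon/L^3\le\epsilon$ and $e(L+1)^22^{-L^2}\le\delta$.

**Running time.** There are at most $(L+1)^2$ stages. Each performs at most $T$ steps of linear algebra on matrices of dimension at most $T$, and $T=\tilde O(nt/\epsilon^2)$. ∎

## 6 Hardness of Beating the Cube Root

We now prove Theorem 2. The workload consists of nested queries on rows that an efficient mechanism cannot find unless they are in its data set.

Let $k:=\lfloor\min\{F^2/\log_2^2\gamma,\ \sqrt\gamma/200\}\rfloor\ge1$. Let $b$ be the largest odd integer with $(200k)^2b^3\le\gamma$. Then $n_0:=kb=\Omega((\gamma k)^{1/3})$, which is of the order claimed in the theorem.

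### 6.1 The Hard Workload

**The table.** Form $\lfloor t/\gamma\rfloor$ independent groups, each with $\gamma$ queries and $n_0$ individuals. We define a table $X_{si}$, which is zero unless query $s$ and individual $i$ belong to the same group.

For $j\in\{0,\dots,b\}$, let $\chi(j):=1$ if $j>b/2$ and $\chi(j):=-1$ otherwise. For $|\theta|\le1/2$, define the distribution
$$P_\theta(j):=\frac{1+\theta\chi(j)}{b+1}.$$
Its mean is $b/2+\theta(b+1)/4$.

For each query $s$ independently, let $\theta_s$ be $-1/2$, or $1/2$, or uniform on $(-1/2,1/2)$, each with probability $1/3$. Draw $J_{s,1},\dots,J_{s,k}$ independently from $P_{\theta_s}$. Index the individuals of the group by $(a,j)\in[k]\times[b]$, and put
$$X_{s,(a,j)}:=\mathbf 1[j\le J_{s,a}].$$

**The queries.** One-way functions give a commitment scheme $\mathrm{Com}$ that is hiding against polynomial-size circuits and, for a suitable fixed public string, perfectly binding [8, 9]. Take $t$ as the security parameter, and let $\mathsf c_i:=\mathrm{Com}(X_{\cdot i};r_i)$ for random $r_i$. The row of individual $i$ is $d_i:=(i,X_{\cdot i},r_i)$. On the domain of all triples $(i,z,r)$, define
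$$q_s(i,z,r):=z_s\cdot\mathbf 1[\mathrm{Com}(z;r)=\mathsf c_i].$$

By binding, every nonzero column of the workload matrix is a column of $X$. So $\gamma(Q)\le\gamma$.

Let $h_0:=1+\lfloor\log_2b\rfloor\le\log_2\gamma$. Each prefix of $[b]$ is a disjoint union of at most $h_0$ dyadic intervals, and each point lies in at most $h_0$ dyadic subintervals of $[b]$. Using separate coordinates for each group and each $a\in[k]$ gives a factorization with all $\|\mathbf a_s\|_2^2\le kh_0^2$. So $F(Q)\le F$.

### 6.2 Proof of Theorem 2

Fix a group, and let $e_s:=\mathbb E|a_s-q_s(D)|$. Suppose that the average of $e_s$ over the group is at most $n_0/24$. Let $f_s$ be $a_s/n_0$, clipped to $[0,1]$.

**Scores.** Put $\varphi_j:=\sum_{l\ge j}\chi(l)/(b+1)$. Then $0\le\varphi_j\le1/2$ and $\varphi_0=\varphi_{b+1}=0$. For $i=(a,j)$, define
$$\xi_{si}:=\mathbf 1\big[|\theta_s|<\tfrac12\big]\ \varphi_j\Big(\frac{\mathbf 1[J_{s,a}=j]}{P_{\theta_s}(j)}-\frac{\mathbf 1[J_{s,a}=j-1]}{P_{\theta_s}(j-1)}\Big),\qquad \Xi_i:=\sum_sf_s\xi_{si}.$$
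Since $P_\theta\ge1/(2b+2)$, we have $\mathbb E|\xi_{si}|\le1$ and $\mathbb E\xi_{si}^2\le2b$.

The entries of the other individuals determine $J_{s,a}$, except that they cannot distinguish $j-1$ from $j$. Hence, given all $\theta_s$ and all other columns of $X$, the variables $\xi_{si}$ are independent and have mean zero.

**Accuracy makes the scores large.** When $|\theta_s|<1/2$, the sum over $j$ telescopes:
$$\sum_i\xi_{si}=\sum_a\frac{\varphi_{J_{s,a}}-\varphi_{J_{s,a}+1}}{P_{\theta_s}(J_{s,a})}=\frac{\partial}{\partial\theta}\log\prod_aP_\theta(J_{s,a})\Big|_{\theta=\theta_s}.$$
Let $g_s(\theta):=\mathbb E[f_s\mid\theta_s=\theta]$. The input of $\mathcal M$ depends on $\theta_s$ only through the $J_{s,a}$, so
$$\mathbb E\Big[f_s\sum_i\xi_{si}\Big]=\frac13\int_{-1/2}^{1/2}g_s'(\theta)\,d\theta=\frac{g_s(1/2)-g_s(-1/2)}3\ \ge\ \frac1{12}-\frac{e_s}{n_0}.$$
For the inequality, note that the expected true answers at the two endpoints differ by at least $n_0/4$, and that the two conditional errors sum to at most $3e_s$. Therefore
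$$\sum_i\mathbb E\,\Xi_i\ge\gamma/24. \tag{9}$$

**Privacy makes the scores small.** Let $\Xi_i'$ be the score of $i$ when $\mathcal M$ is run with slot $i$ blank. Let $\Xi_i''$ be the score when, in addition, $\mathsf c_i$ is replaced by a commitment to the zero string. The coefficients $\xi_{si}$ are unchanged in both cases.

Apply privacy conditionally on the $\theta_s$, the workload and the data set. Since $|\Xi_i|\le\sum_s|\xi_{si}|$,
$$\mathbb E|\Xi_i|\le e\,\mathbb E|\Xi_i'|+\gamma^{-1/2}\,\mathbb E\sum_s|\xi_{si}|\le e\,\mathbb E|\Xi_i'|+\sqrt\gamma.$$

Once slot $i$ is blank, $r_i$ occurs only in $\mathsf c_i$. The score is polynomially bounded, and a polynomial-size circuit can approximate it with everything else hardwired. By hiding, $\mathbb E|\Xi_i'|\le\mathbb E|\Xi_i''|+1$ for large $t$.

In the last experiment, the answers are independent of column $i$, given the $\theta_s$ and the other columns. So $\mathbb E(\Xi_i'')^2\le2b\gamma$. Altogether,
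$$\mathbb E\,\Xi_i\le e(\sqrt{2b\gamma}+1)+\sqrt\gamma\le8\sqrt{b\gamma}.$$
With (9), this gives $\gamma\le(192k)^2b^3$, contradicting the choice of $b$.

Every group therefore has expected average error greater than $n_0/24$. The groups contain at least half of the queries, so some workload and data set give expected average error at least $n_0/48$.

If $\mathcal M$ sees only the table of query values, blanking slot $i$ already removes column $i$ from its input. No commitment is then needed. ∎

## 7 Related Work

Smith et al. [1] and Xiao and Tao [2] study the hardness of computing the overlap. Their results do not limit mechanisms that never compute it. Indeed, individual privacy accounting [10, 11] already enforces a bound on the overlap row by row, so the term $\gamma^{1/2}$ in Theorem 1 is not new.

The closest upper bounds are the online factorization mechanisms of Nikolov, Tang and Ullman [12] and, for adaptive queries, of Nikolov and Tang [13]. Their error is within a factor $\mathrm{polylog}|\mathbb D|$ of the $\gamma_2$ norm, but they work with the full workload matrix. Scalable matrix mechanisms [14, 15] avoid that matrix when the workload has a known product or marginal structure. Theorem 1 requires no knowledge of the structure.

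Noise shaped by the data was used by Blocki et al. [16], and later for private mean estimation [17]. Brown, Hopkins and Smith [18] and Kuditipudi, Duchi and Haque [19] combine it with stable removal of points of high leverage. Dagan et al. [20] reduce the dependence on the dimension for subgaussian data with unknown anisotropic covariance. These works receive all coordinates of the data at once.

We also borrow dyadic noise from continual observation [21], the form of Proposition 1 from joint differential privacy [22], and the determinant argument from online row sampling [23]. Privately checking proposed answers follows [24]. The proof of (4) is a Rademacher–Menshov argument.

Our lower bound follows the connection to traitor tracing developed in [25, 6]. For $k=1$, the table is essentially the Boneh–Shaw code [26], whose length is cubic. For $b=1$, it is a code of Tardos type [27]. The score identity is a fingerprinting lemma in the style of [28]. We interpolate between the two codes, and use commitments to keep $F$ small over the entire domain. Thresholds on a hidden order were used for the hardness of private learning by Bun and Zhandry [29].

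## 8 Limitations

- The polynomial running time and the powers of $L$ are large. The result settles exponents, and we have not evaluated the mechanism experimentally.
- The bounds match for constant $\epsilon$ and inverse-polynomial $\delta$. We do not know whether $\epsilon^{-4/3}$ can be replaced by $\epsilon^{-1}$.
- For maximum error, the bounds match as functions of $t$ and $F$. We do not know whether $t$ can be replaced by $\gamma$ there.
- Theorem 1 covers the predicate queries of [1]. Theorem 2 uses predicates given by circuits on a large attribute, so it does not exclude better mechanisms for conjunctions over small attributes.

## 9 Conclusion and Future Work

A polynomial-time custodian can improve on optimal parallel composition by a polynomial factor whenever $F$ is polynomially smaller than $\gamma^{1/4}$. This holds online, against adaptive analysts, and on any domain. If one-way functions exist, the resulting average error $\min\{\gamma^{1/2},\gamma^{1/3}F^{2/3}\}$ is the best possible guarantee in these parameters, up to logarithmic factors. Natural next steps are to find the corresponding law for conjunctions over small attributes, and to find a version of the mechanism that is fast enough to deploy.

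## A Proofs

**Proof of Lemma 1.** For fixed $\eta>0$, both processes $\exp(\pm\eta\sum_{r\le s}b_r\zeta_r-\eta^2V_s/2)$ are nonnegative martingales of mean one. By the maximal inequality, except with probability $2e^{-L^4}$,
$$\Big|\sum_{r\le s}b_r\zeta_r\Big|\le\frac{\eta V_s}2+\frac{L^4}\eta\qquad\text{for all }s.$$
Take a union bound over $\eta=2^m$ with $|m|\le10L$. For each $s$, choose $\eta$ within a factor of two of $1/\max\{\sqrt{V_s},2^{-10L}\}$. ∎

**Proof of Lemma 2.** Let $Z_r$ be the log-ratio of $\mathsf P$ to $\mathsf P'$. By symmetry, it suffices to bound $\mathsf P(\sum_rZ_r>\epsilon')$ by the stated additive term.

Let $\varrho$ be the first index at which the running sum of $Z_r^2$ exceeds $\Delta^2$ or the running sum of $Z_r$ exceeds $\epsilon'$. If there is none, let $\varrho$ be the last index. Put
$$\alpha:=\frac1{4\Delta},\qquad X_r:=(1-e^{-Z_r})\mathbf 1[|Z_r|\le\Delta],\qquad \Psi_r:=\prod_{l\le r}(1+\alpha X_l).$$
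Since $|X_r|\le2\Delta$, every factor is at least $1/2$.

Let $\beta_r$ be the conditional probability under $\mathsf P'$ that $|Z_r|>\Delta$. Then
$$\mathbb E_{\mathsf P}[X_r\mid\text{past}]=\mathsf P(|Z_r|\le\Delta\mid\text{past})-\mathsf P'(|Z_r|\le\Delta\mid\text{past})\le\beta_r.$$
On $\{\varrho\ge r\}$, we have $X_l\le Z_l$ for $l<r$, so $\Psi_{r-1}\le e^{\alpha\epsilon'}$. On the same event, the likelihood ratio of the past is at most $e$. Hence
$$\mathbb E_{\mathsf P}\Psi_\varrho\le1+\alpha e^{\alpha\epsilon'+1}\sum_r\mathsf P'(\varrho\ge r,\ |Z_r|>\Delta)\le1+\alpha e^{\alpha\epsilon'+1}\beta_0.$$
The last step holds because these events are disjoint and each implies $\sum_rZ_r^2>\Delta^2$.

Now suppose $\sum_rZ_r^2\le\Delta^2$ and $\sum_rZ_r>\epsilon'$. Then $\sum_{r\le\varrho}Z_r>\epsilon'$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, as well as $X_r\ge Z_r-Z_r^2$ and $|X_r|\le2|Z_r|$. Therefore
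$$\log\Psi_\varrho\ge\alpha\epsilon'-(\alpha+4\alpha^2)\Delta^2\ge\alpha\epsilon'-1.$$
By Markov's inequality,
$$\mathsf P\Big(\sum_rZ_r>\epsilon'\Big)\le\beta_0+e^{1-\alpha\epsilon'}+e^2\alpha\beta_0\le e^{1-\epsilon'/(4\Delta)}+3\beta_0/\Delta .$$
∎
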